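# Newey–West Inference without Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average returns on sorted portfolios are routinely reported with Newey–West standard errors. The usual justification requires weak dependence and a growing number of lags, and it fails for persistent series. We show that the same confidence interval is valid without mixing, stationarity, or any lower bound on the number of lags, once the estimand is correctly identified. It is the sample average of conditional expected returns at a horizon set by the lag length. More generally, a positive semidefinite kernel acts as the survival function of a forecast horizon, and no other weighting of horizons is valid for that kernel. The result needs $q>2$ moments, a law of large numbers for squared forecast revisions, and a bandwidth of order $o(T^{(q-2)/(2q-2)})$. This exponent is sharp. For Gaussian linear series we prove a Student-$t$ bound that holds in finite samples under any degree of persistence, including long memory, unit roots, and explosive roots. The asymptotic theory extends to regressions and covers beta-sorted portfolios with fixed windows and omitted factors. It also clarifies what significance means: a sort on a useless factor is significant with probability approaching one when the lag length is short relative to the estimation window.

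## 1 Introduction

A portfolio sort ends with an average return and a $t$-statistic. Two standard errors dominate practice. The first, due to Fama and MacBeth (1973), treats the periodic returns as uncorrelated. The second, due to Newey and West (1987), adds a few weighted autocovariances (see Bali, Engle and Murray, 2016). Both are hard to defend as inference on a population mean. Expected returns move slowly, as do portfolio weights built from five years of data, and six or twelve lags span neither kind of dependence. The difficulty is not specific to finance. Over the stationary Gaussian AR(1) series, the Newey–West test of a mean has size one at every critical value (Preinerstorfer and Pötscher, 2016).

Cattaneo, Crump, Feng and Wang (2026), henceforth CCFW, justify the first standard error for beta-sorted portfolios by changing the estimand. They distinguish the sample average of conditional expected returns (SACER) from its population counterpart (PACER). They show that the Fama–MacBeth interval is conservative for the SACER at nonzero betas, and they observe that inference on the PACER needs much more time-series structure. Two questions remain. What does a researcher learn by adding lags? And can anything between the one-step SACER and the PACER be learned without that structure?

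We answer both. Let $X_t$ be the return and let $\mathbb E_u$ denote expectation given the information at date $u$. The Newey–West interval with $k-1$ lags is valid for

$$
\frac1T\sum_{t=1}^T\frac1k\sum_{j=1}^k \mathbb E_{t-j}X_t . \tag{1.1}
$$

Up to end effects, this is the sample average of the expected return per period over the next $k$ periods. The lag length therefore chooses the horizon of the risk premium being tested. The same holds for the Parzen and quadratic spectral kernels and for clustering by period, each with its own horizon weights. The information set need not be observed.

The conditions are weak. Autocorrelations need not decay, the long-run variance need not exist, and the sample mean need not be asymptotically normal around any constant. With a fixed number of lags, the Newey–West interval is valid for every stationary ergodic series with finite variance. With a growing number, we find the sharp rate at which it may grow, given the number of finite moments. We also prove a converse: if the horizon weights are changed, the interval undercovers for a Gaussian moving average.

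For Gaussian linear series we obtain a finite-sample result. The absolute Newey–West statistic, centered at (1.1), is stochastically dominated by an explicit multiple of an absolute Student variable with about $T/k$ degrees of freedom. With 600 observations and five lags, a critical value of 2.14 guarantees 95% coverage for every such series. For the population mean, no finite critical value does so.

These results bear directly on beta sorts. They justify the intervals reported for decile spreads with a fixed estimation window, whatever the cross-sectional dependence. They also show why the horizon matters. A rolling window on an irrelevant factor creates a temporary premium by chance. The usual interval covers that premium correctly, and so it excludes zero too often unless the lag length dominates the window.

The main technical obstacle is that the variance estimator is inconsistent and need not converge to anything. We instead decompose it into the realized variance of a martingale, a nonnegative term, and a cross term. The kernel enters the definition of the martingale, and this makes the cross term centered. Its size can then be bounded using moments alone.

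The closest work is CCFW, whose analysis of the Fama–MacBeth estimator corresponds to $k=1$ and suggested our question. The literature on autocorrelation-robust inference targets a nonrandom parameter and restricts dependence (Andrews, 1991; Kiefer and Vogelsang, 2005; Ibragimov and Müller, 2010; Müller, 2014; Lazarus, Lewis and Stock, 2021). Kernel estimators are also known to be conservative under heterogeneous means and in design-based settings (Gallant and White, 1988; Lin and Ding, 2025; Glinnan, 2026; Yap, 2026). There the estimand is fixed in advance, and the time-series results rely on weak dependence.

Our paper also draws on martingale methods. Lai, Gross and Shen (2011) and Choe and Ramdas (2024) study averages of conditional means in forecast evaluation, with procedures other than the kernel interval. For the Bartlett kernel, our martingale is essentially the one that Wu and Woodroofe (2004) use to approximate stationary sums, following Gordin (1969). Peligrad (2020) proves a central limit theorem with a different random centering. To our knowledge, the correspondence between kernels and estimands, and the coverage results that follow from it, are new.

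Proofs are in the Supplemental Appendix. Limits are taken as $T\to\infty$, and the series, filtration and bandwidth may depend on $T$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\rightsquigarrow$ for convergence in distribution. Constants $C$ do not depend on $T$ and may change between appearances. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$.

## 2 Model setup

### 2.1 Returns and information

We observe square-integrable $X_1,\dots,X_T\in\mathbb R^p$, with $p$ fixed, adapted to a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$. Write

$$
\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal F_u],\qquad \Delta_u=\mathbb E_u-\mathbb E_{u-1},
$$

with $\mathbb E_u=\mathbb E_0$ for $u<0$. Thus $\Delta_uX_t$ is the revision made at date $u$ to the forecast of $X_t$. It is zero when $u>t$. The filtration may be that of investors, of the econometrician, or of the series itself.

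In the leading example, $X_t$ is the high-minus-low return from a sort on rolling-window betas. This series is adapted for any window, any number of portfolios, and any factor structure. Other examples are the slopes from period-by-period cross-sectional regressions and the loss differentials of competing forecasts.

### 2.2 Variance estimators and their estimands

Let $Q$ be a nonrandom symmetric $T\times T$ matrix with unit diagonal, and let $\bar X$ be the sample mean. We consider the variance estimator

$$
\widehat\Sigma_Q=\frac1{T^2}\sum_{u,t=1}^TQ_{ut}(X_u-\bar X)(X_t-\bar X)^\top .
$$

When $p=1$ and $Q$ is positive semidefinite, the conventional interval is

$$
\mathcal I_Q=\big[\bar X-z\widehat\Sigma_Q^{1/2},\ \bar X+z\widehat\Sigma_Q^{1/2}\big].
$$

A kernel estimator has $Q_{ut}=K(|t-u|/k)$, where $k$ is the bandwidth. The Newey–West estimator uses the Bartlett kernel $K(x)=(1-x)_+$, and $k=1$ gives the Fama–MacBeth estimator.

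Set $Q_{0t}=0$. We associate with $Q$ the *horizon-weighted SACER*

$$
\bar\mu_Q=\frac1T\sum_{t=1}^T\sum_{u=0}^{t-1}w_{tu}\,\mathbb E_uX_t,
\qquad w_{tu}=Q_{u+1,t}-Q_{ut}. \tag{2.1}
$$

For each $t$ the weights sum to one. Conversely, every nonrandom system of weights that sum to one arises from exactly one such $Q$. When $K$ is decreasing, $K(h/k)$ is the weight placed on forecasts made more than $h$ periods in advance.

| Variance estimator | Forecast of $X_t$ that enters $\bar\mu_Q$ |
|---|---|
| Fama–MacBeth | $\mathbb E_{t-1}X_t$ |
| Newey–West with $k-1$ lags | $k^{-1}\sum_{j=1}^k\mathbb E_{t-j}X_t$ |
| Weight $a^h$ on lag $h$, with $0<a<1$ | $(1-a)\sum_{j\ge1}a^{j-1}\mathbb E_{t-j}X_t$ |
| Clustered by year | The forecast made at the end of the previous year |

Since $X_t-\mathbb E_vX_t=\sum_{u=v+1}^t\Delta_uX_t$ and $\sum_{v<u}w_{tv}=Q_{ut}$, the estimation error satisfies

$$
S_T:=T(\bar X-\bar\mu_Q)=\sum_{u=1}^TD_u,
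\qquad D_u=\sum_{t=u}^TQ_{ut}\,\Delta_uX_t . \tag{2.2}
$$

The $D_u$ are martingale differences, and there is no remainder. We write $\mathbf X$ and $\mathbf D$ for the $T\times p$ matrices with rows $X_t^\top$ and $D_t^\top$, and $\mathbf 1$ for the vector of ones.

## 3 Matching kernels to horizons

The representation (2.2) holds for any horizon weights. Our first result explains why those in (2.1) belong to $Q$.

**Theorem 3.1 (Kernels and horizons).** *Let $p=1$, and let $Q$ and $\tilde Q$ be symmetric with unit diagonal.*

*(i) For every constant $c$, with $\mathbf X_c=\mathbf X-c\mathbf 1$,*

$$
\mathbb E[\mathbf X_c^\top Q\mathbf X_c]
=T^2\,\mathbb E[(\bar X-\bar\mu_Q)^2]+\mathbb E[(\mathbf X_c-\mathbf D)^\top Q(\mathbf X_c-\mathbf D)].
$$

*(ii) The inequality $T^2\,\mathbb E[(\bar X-\bar\mu_{\tilde Q})^2]\le\mathbb E[\mathbf X^\top Q\mathbf X]$ holds for every filtration and every adapted square-integrable series if and only if $Q$ is positive semidefinite and $\tilde Q=Q$.*

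When $Q=I$, the entries of $\mathbf X-\mathbf D$ are the conditional means. Part (i) is then the finite-sample counterpart of the CCFW decomposition of the Fama–MacBeth variance into sampling error and variation in expected returns. Part (ii) shows that each positive semidefinite estimator has exactly one estimand of this kind.

### 3.1 Object of interest: between the SACER and the PACER

The identity matrix gives the SACER. The matrix of ones gives $\mathbb E_0\bar X$, which is the population mean when $\mathcal F_0$ is trivial. Kernels with a finite bandwidth lie between the two. A positive $\bar\mu_Q$ says that the strategy offered a premium during the sample, and that this premium could be foreseen at the stated horizons.

The classical theory is the case in which the horizon no longer matters. By (2.2),

$$
T(\bar\mu_Q-\mathbb E_0\bar X)=\sum_{u=1}^T\sum_{t=u}^T(1-Q_{ut})\Delta_uX_t .
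$$

If $\|\Delta_uX_{u+h}\|_2\le\delta_h$ for all $u$, orthogonality gives, for a kernel estimator,

$$
\sqrt T\,\|\bar\mu_Q-\mathbb E_0\bar X\|_2\le\sum_{h\ge1}|1-K(h/k)|\,\delta_h .
$$

For a bounded kernel that is continuous at zero, the right side vanishes when $\sum_h\delta_h<\infty$ and $k\to\infty$. Weak dependence and a growing bandwidth thus serve to close the gap between two estimands. The next section shows that neither is needed for coverage.

## 4 Inference on horizon-weighted expected returns

### 4.1 Inference under moment conditions

**Assumption 1 (Weights).** *$Q$ is positive semidefinite with unit diagonal. For an integer $k\in[1,T]$ and a fixed $\rho>3/2$,*

$$
|Q_{ut}|\le C(1+|t-u|/k)^{-\rho}
\quad\text{and}\quad
\sum_{v=0}^{t-1}|w_{tv}|\le C
\qquad\text{for all }u,t.
$$

Assumption 1 holds for the Bartlett, Parzen, exponential and quadratic spectral kernels. It also holds for clustering by consecutive periods of length at most $k$. For the quadratic spectral kernel, some horizon weights are negative.

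**Assumption 2 (Moments).** *$\max_t\|X_t\|_q\le C$ for a fixed $q\in(2,\infty)$.*

**Assumption 3 (Realized variance).** *There are constants $s_T>0$ and a nonrandom matrix $\Gamma$ such that $s_T^{-2}\sum_{u=1}^TD_uD_u^\top\to\Gamma$ in probability.*

Assumption 3 is a law of large numbers with no rate. It is the analogue of the condition that CCFW place on the average conditional variance of the factors. Usually $s_T=\sqrt T$.

Some condition of this kind is needed even when $k=1$. Take independent random signs, and replace them by zeros after the first date $t$ at which their sum exceeds $z\sqrt t$. All conditional means are zero. Yet by the law of the iterated logarithm, the interval excludes zero with probability approaching one.

Our main result is the following.

**Theorem 4.1 (Validity without weak dependence).** *Suppose Assumptions 1–3 hold and*

$$
r_T:=k^{1-1/q}\,T^{1/q}=o(s_T). \tag{4.1}
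$$

*Then $T(\bar X-\bar\mu_Q)/s_T\rightsquigarrow\mathcal N(0,\Gamma)$. Moreover, with $\mathbf R=\mathbf X-\mathbf 1\bar X^\top-\mathbf D$,*

$$
T^2\,\widehat\Sigma_Q=\sum_{u=1}^TD_uD_u^\top+\mathbf R^\top Q\mathbf R+O_{\mathbb P}(r_Ts_T). \tag{4.2}
$$

*In particular, if $p=1$ and $\Gamma>0$,*

$$
\liminf_{T\to\infty}\mathbb P(\bar\mu_Q\in\mathcal I_Q)\ge1-\alpha .
$$

Equation (4.2) splits the reported variance into the relevant sampling variance and a positive semidefinite excess. Coverage tends to $1-\alpha$ when the excess is $o_{\mathbb P}(s_T^2)$. Otherwise the interval may be conservative.

When $s_T=\sqrt T$, condition (4.1) reads $k=o(T^{(q-2)/(2q-2)})$. Three moments suffice for the common choice $k\propto T^{2/9}$, and more than four suffice for $k\propto T^{1/3}$.

There are two broad cases in which Assumption 3 need not be checked. The first is a scalar series that is linear in independent shocks generating the filtration, with arbitrary nonrandom, time-varying coefficients. The $D_u$ are then independent, and the proof of Theorem 4.1 gives $\sum_u\mathbb E|D_u|^q\le Cr_T^q$. With $s_T^2=\mathbb ES_T^2$, condition (4.1) therefore implies Lyapunov's condition, and hence Assumption 3. The second case is a stationary ergodic series with a fixed bandwidth.

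**Theorem 4.2 (Stationary series).** *Let $X_t$ be a scalar coordinate, with finite variance, of a stationary ergodic process indexed by $\mathbb Z$. Let $\mathcal F_t$ be the history of that process. For the Newey–West estimator with any fixed $k\ge1$,*

$$
\liminf_{T\to\infty}\mathbb P(\bar\mu_Q\in\mathcal I_Q)\ge1-\alpha .
$$

### 4.2 Sharpness

Neither the bandwidth exponent nor the estimand in Theorem 4.1 can be changed.

**Theorem 4.3 (Converse).** *Let $Q_{ut}=K(|t-u|/k)$ satisfy Assumption 1, where $K$ is fixed and continuous at zero, and suppose $k/T\to0$.*

*(i) Suppose $k/T^{(q-2)/(2q-2)}\to\infty$. Then there are stationary scalar series, one for each $T$, that satisfy Assumptions 2 and 3 with $s_T=\sqrt T$ and $\Gamma=1$, and for which $\mathbb P(\bar\mu_Q\in\mathcal I_Q)\to0$.*

*(ii) Let $\tilde Q_{ut}=\tilde K_{|t-u|}$, where $\tilde K_0=1$ and the numbers $\tilde K_h$ are uniformly bounded and may depend on $T$. Suppose $\tilde K_h-K(h/k)$ does not tend to zero for some sequence $h=h_T=o(T)$. Let $\xi_t$ be independent standard normal variables generating the filtration. Then, for some constant $\epsilon$, the series $X_t=\xi_t+\epsilon\xi_{t-h}$ satisfies*

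$$
\liminf_{T\to\infty}\mathbb P(\bar\mu_{\tilde Q}\in\mathcal I_Q)<1-\alpha .
$$

The example in part (i) is a peso problem. A rare episode, of length proportional to $k$, raises expected returns but does not occur in the sample.

Part (ii) rules out both shorter and longer horizons. To illustrate, take the nominal 95% Newey–West interval with five lags. For an AR(1) with coefficient $0.9$, its limiting coverage is 68% for the population mean and 99.9% for $\bar\mu_Q$. For an MA(1) with coefficient $-0.5$, it is 79% for the one-step SACER and 97% for $\bar\mu_Q$.

### 4.3 Finite-sample inference under arbitrary persistence

Assumption 2 excludes trends and unit roots. For the Newey–West estimator we can remove it, and allow any $k=o(T)$, if forecast revisions within the bandwidth are linear in independent shocks.

**Assumption 4 (Linear revisions).** *$X_t$ is scalar and*

$$
X_t=P_t+\sum_{h=0}^{k-1}\psi_h^\top\xi_{t-h}.
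$$

*Here $P_t$ is $\mathcal F_{(t-k)_+}$-measurable, the vectors $\psi_h$ are nonrandom, and $\xi_u=0$ for $u\le0$. For $t\ge1$, the vector $\xi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, with mean zero and identity covariance.*

The coefficients $\psi_h$ are unrestricted. The component $P_t$ may be nonlinear, nonstationary, and of any magnitude.

**Theorem 4.4 (Arbitrary persistence).** *Let $Q$ be the Newey–West matrix and suppose Assumption 4 holds.*

*(i) Suppose the $\xi_t$ are Gaussian, and each $P_t$ is the sum of an $\mathcal F_0$-measurable variable and a nonrandom linear combination of $\xi_1,\dots,\xi_{t-k}$. Suppose that $\nu=\lfloor(T+1)/k\rfloor-4\ge1$, and put*

$$
\kappa=(\nu+1)^{1/\nu}\sqrt{\frac{T+k-1}{k\nu}} .
$$

*Then, for every $c>0$,*

$$
\mathbb P\big(|\bar X-\bar\mu_Q|>c\,\widehat\Sigma_Q^{1/2}\big)\le\mathbb P(\kappa\,|t_\nu|>c), \tag{4.3}
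$$

*where $t_\nu$ has the Student distribution with $\nu$ degrees of freedom.*

*(ii) Without the conditions in (i), suppose that $\mathbb E|v^\top\xi_t|^3\le C$ for all $t$ and all unit vectors $v$, and that $k/T\to0$. Then $\liminf_T\mathbb P(\bar\mu_Q\in\mathcal I_Q)\ge1-\alpha$, uniformly over the coefficients $\psi_h$ and the components $P_t$.*

By the Wold decomposition, part (i) includes every stationary Gaussian series with its own history as the filtration. It also includes fractionally integrated series, coordinates of Gaussian vector autoregressions with any roots, and any of these plus an arbitrary deterministic trend.

The correction is $\kappa=1+O((k/T)\log(T/k))$. For $T=600$, the 5% critical values from (4.3) are approximately $1.990$, $2.134$ and $2.303$ when $k=1$, $6$ and $12$.

**Remark 4.5 (The logarithm).** A logarithmic loss is already present in the mean of the variance estimator. Let $k=1$ and $X_1=\xi_1$, and let each later $X_t$ equal $\xi_t$ plus the average of its predecessors. Then $\mathbb ES_T^2=T$, whereas $\mathbb E[T^2\widehat\Sigma_Q]=T-\sum_{t\le T}1/t$.

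## 5 Extensions and further discussion

### 5.1 Regressions and other functions of means

Portfolio returns are often summarized by an alpha or a Sharpe ratio. Both are smooth functions of sample means.

**Corollary 5.1 (Smooth functions).** *Suppose the conditions of Theorem 4.1 hold with $s_T=\sqrt T$, and $\bar X$ converges in probability to a constant $x_0$. Let $b$ be an $\mathbb R^d$-valued function that is continuously differentiable near $x_0$, with Jacobian $\dot b$. Suppose $\dot b(x_0)\Gamma\dot b(x_0)^\top$ is nonsingular. Consider the Wald region with center $b(\bar X)$, variance $\dot b(\bar X)\widehat\Sigma_Q\dot b(\bar X)^\top$, and the usual $\chi^2_d$ critical value. The limit inferior of the probability that it covers $b(\bar\mu_Q)$ is at least $1-\alpha$.*

For a regression of $y_t$ on $x_t$, let $X_t$ collect the entries of $x_ty_t$ and $x_tx_t^\top$. The variance in Corollary 5.1 is then exactly the usual kernel sandwich. The estimand solves the normal equations with each product replaced by its horizon-weighted forecast. The regression need not be correctly specified.

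### 5.2 Expected returns at a fixed beta

Section 4 applies directly to the return on a traded sort. CCFW also estimate expected returns at a given true exposure $\beta\ne0$. Their date-$t$ portfolio estimate $\widehat M_t(\beta)$ approximates

$$
M_t(\beta)=\mu_t(\beta)+\beta^\top\big(f_t-\mathbb E[f_t\mid\mathcal G_{t-1}]\big).
$$

Here $f_t$ is the factor vector, $\mathcal G_t$ is economy-wide information, and $\mu_t(\beta)$ is the $\mathcal G_{t-1}$-measurable expected return. We number dates from the end of the first estimation window.

**Corollary 5.2 (Fixed beta).** *Suppose $X_t=M_t(\beta)$ and $\mathcal F_t=\mathcal G_t$ satisfy the conditions of Theorem 4.1 with $s_T=\sqrt T$ and $\Gamma>0$. Suppose that $e_t=\widehat M_t(\beta)-M_t(\beta)$ satisfies*

$$
\frac1{\sqrt T}\sum_te_t=o_{\mathbb P}(1),\qquad\frac kT\sum_te_t^2=o_{\mathbb P}(1). \tag{5.1}
$$

*Then the interval computed from $\widehat M_t(\beta)$ has asymptotic coverage at least $1-\alpha$ for*

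$$
\frac1T\sum_{t=1}^T\sum_{u<t}w_{tu}\,\mathbb E[\mu_t(\beta)\mid\mathcal G_u].
$$

For fixed $k$, CCFW derive the two parts of (5.1) in proving their central limit theorem and their Fama–MacBeth theorem. Their inference therefore extends to any fixed bandwidth without a model for the dynamics of $\mu_t$.

## 6 Application: sorting on a useless factor

Kan and Zhang (1999) show that two-pass regressions tend to find a premium for a factor that is independent of returns. We now obtain the counterpart for beta sorts.

For $t\in\mathbb Z$, let the return vectors $R_t\in\mathbb R^n$ be independent $\mathcal N(\mu,\Sigma_R)$. Assume that $\Sigma_R$ is nonsingular and that the entries of $\mu$ are not all equal. Let $f_t$ be independent standard normal variables, independent of all returns, and let $\mathcal F_t$ be the history of both series.

The vector $\widehat\beta_t$ contains the slopes from regressing returns on a constant and the factor over dates $t-H,\dots,t-1$. For $b\in\mathbb R^n$, the weight vector $\omega(b)$ equals $1/n_0$ at the $n_0$ largest entries of $b$, $-1/n_0$ at the $n_0$ smallest, and zero elsewhere. The high-minus-low return is $X_t=\omega(\widehat\beta_t)^\top R_t$. We hold $n$, $n_0\le n/2$, $\mu$ and $\Sigma_R$ fixed.

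Put $\varphi(b)=\omega(b)^\top\mu$. For $x\in(0,1)$, let $G(x)=\mathbb E[\varphi(\zeta)\varphi(\zeta')]$, where $\zeta$ and $\zeta'$ are jointly Gaussian, each $\mathcal N(0,\Sigma_R)$, with cross-covariance $(1-x)\Sigma_R$. Define $v(0)=0$ and

$$
v(c)=2\int_0^1(1-x/c)_+\,G(x)\,dx,\qquad 0<c\le\infty .
$$

**Theorem 6.1 (Useless factor).** *Let $Q$ be the Newey–West matrix. Suppose $H\to\infty$, $(H+k)/T\to0$, and $k/H\to c\in[0,\infty]$. Then $\mathbb EX_t=0$ and*

$$
\mathbb P(0\notin\mathcal I_Q)\to2\Phi\Big(-z\sqrt{v(c)/v(\infty)}\Big).
$$

*The limit equals one if $c=0$, exceeds $\alpha$ if $c<\infty$, and equals $\alpha$ if $c=\infty$. If $k$ is fixed, it is also true that $\liminf_T\mathbb P(\bar\mu_Q\in\mathcal I_Q)\ge1-\alpha$.*

With a fixed number of lags, the interval is valid and yet almost never contains zero. Noise in the estimated betas tilts the portfolio toward assets with high or low expected returns, and the tilt persists until the window has turned over. The strategy therefore has a nonzero premium at short horizons, while $\mathbb E_uX_t=0$ whenever $t-u>H$. To guard against useless factors, the kernel must put nearly all of its weight on horizons beyond the estimation window. Six or twelve lags with a sixty-month window put none there.

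## 7 Conclusion

We have identified the estimand for which conventional kernel intervals are valid without weak dependence. It is an average of conditional expectations whose horizon weights are the increments of the kernel. These weights are unique, the admissible bandwidth exponent is sharp, and for Gaussian linear series the Newey–West statistic obeys a finite-sample Student bound.

The results do not provide inference on the population mean under strong dependence, and the intervals can be quite conservative for persistent series. We have also taken the bandwidth to be nonrandom. That restriction fits the interpretation, because the bandwidth determines the hypothesis and should be chosen from the economic question.

# Supplemental Appendix: Proofs

## A.1 Preliminary results

We use five published results. Throughout, $\mathsf Z$ is a standard normal variable independent of everything else.

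**(F1)** Let $1\le r<\infty$, and let $d_u$ be martingale differences in a fixed finite dimension. The $L^r$ norms of $\max_v|\sum_{u\le v}d_u|$ and $(\sum_u|d_u|^2)^{1/2}$ are comparable, with constants depending only on $r$ and the dimension. This is the Burkholder–Davis–Gundy inequality (Burkholder, 1973).

**(F2)** Let $d_{Tu}$ be a scalar martingale difference array. If $\mathbb E\max_ud_{Tu}^2\to0$ and $\sum_ud_{Tu}^2$ converges in probability to a constant $v\ge0$, then $\sum_ud_{Tu}\rightsquigarrow\mathcal N(0,v)$ (McLeish, 1974; Hall and Heyde, 1980, Theorem 3.2 and the remarks following it).

**(F3)** If $Y$ is a centered Gaussian vector, then $\mathbb P(|Y+a|<x)\le\mathbb P(|Y|<x)$ for all nonrandom $a$ and $x$ (Anderson, 1955).

**(F4)** For $x\ge0$, $\mathbb P(|\mathsf Z|>x)=\frac2\pi\int_0^{\pi/2}\exp\{-x^2/(2\sin^2\theta)\}\,d\theta$ (Craig, 1991).

**(F5)** Consider rows of $N\to\infty$ centered, 1-dependent variables with uniformly bounded fourth moments. If the variance of the row sum divided by $N$ tends to $v>0$, then the row sum divided by $\sqrt N$ converges in distribution to $\mathcal N(0,v)$ (Berk, 1973).

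For positive semidefinite $Q$, write $|x|_Q=(x^\top Qx)^{1/2}$, which is a seminorm. Under Assumption 1, the absolute row sums of $Q$ are at most $Ck$. Hence

$$
|x|_Q^2\le Ck|x|^2,\qquad\operatorname{tr}Q^2\le CkT. \tag{A.1}
$$

For the Newey–West matrix, counting the windows that contain a given pair of dates gives

$$
|x|_Q^2=\frac1k\sum_{v=1}^{T+k-1}\Big(\sum_{t\in(v-k,v]\cap[1,T]}x_t\Big)^2 . \tag{A.2}
$$

## A.2 Proof of Theorem 3.1

The $D_u$ are orthogonal and $Q_{uu}=1$, so $\mathbb E[\mathbf D^\top Q\mathbf D]=\sum_u\mathbb ED_u^2=\mathbb ES_T^2$. The operator $\Delta_u$ is an orthogonal projection in $L^2$, and $D_u=\Delta_u(Q\mathbf X_c)_u$. Therefore

$$
\mathbb E[\mathbf D^\top Q\mathbf X_c]=\sum_u\mathbb E[D_u(Q\mathbf X_c)_u]=\sum_u\mathbb ED_u^2 .
$$

It follows that $\mathbb E[\mathbf D^\top Q(\mathbf X_c-\mathbf D)]=0$. This proves (i), and with it the sufficiency in (ii).

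For necessity, a nonrandom series has zero estimation error, so $Q$ must be positive semidefinite. Next fix $u<t$, and let $\xi$ be a random sign that is revealed at date $u$. Set $X_u=\xi$, $X_t=\epsilon\xi$, and all other observations to zero. By (2.2) for $\tilde Q$, the inequality becomes

$$
(1+\epsilon\tilde Q_{ut})^2\le1+2\epsilon Q_{ut}+\epsilon^2 .
$$

Letting $\epsilon\to0$ from both sides gives $\tilde Q_{ut}=Q_{ut}$. ∎

## A.3 Proof of Theorem 4.1

*Step 1: Block bounds and the central limit theorem.* Let $I_j=((j-1)k,jk]\cap\{1,\dots,T\}$ for $j\in\mathbb Z$. At most $2T/k$ of these blocks are nonempty. Put $\mathcal F_t=\mathcal F_T$ for $t>T$. If $u\in I_j$ and $t\in I_{j+l}$, Assumption 1 gives $|Q_{ut}|\le a_l:=C(1+|l|)^{-\rho}$. Since $\rho>3/2$,

$$
\sum_{l\in\mathbb Z}a_l\sqrt{1+|l|}\le C. \tag{A.3}
$$

Define

$$
Y_t^2=\sum_{u=1}^t|\Delta_uX_t|^2,\qquad
B_j^2=k\sum_{t\in I_j}(|X_t|^2+Y_t^2),\qquad B=\max_jB_j .
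$$

By (F1) and Assumption 2, $\|Y_t\|_q\le C$. Minkowski's inequality in $L^{q/2}$ gives $\|B_j\|_q\le Ck$. Hence $\|B\|_q\le Ck(T/k)^{1/q}=Cr_T$.

For $u\in I_j$, write $D_u=\sum_lD_u^{(l)}$, where $D_u^{(l)}=\sum_{t\in I_{j+l}}Q_{ut}\Delta_uX_t$. The triangle inequality in $\ell^2$, followed by Cauchy–Schwarz, gives

$$
\Big(\sum_{u\in I_j}|D_u^{(l)}|^2\Big)^{1/2}\le a_l\sum_{t\in I_{j+l}}Y_t\le a_lB_{j+l}. \tag{A.4}
$$

Summing over $l$,

$$
\Big\|\Big(\sum_{u\in I_j}|D_u|^2\Big)^{1/2}\Big\|_q\le Ck,
\qquad\max_u|D_u|\le CB. \tag{A.5}
$$

In particular, $\sum_u\mathbb E|D_u|^q\le Cr_T^q$ and $\mathbb E\max_u|D_u|^2\le Cr_T^2=o(s_T^2)$. Assumption 3, (F2) and the Cramér–Wold device now give $S_T/s_T\rightsquigarrow\mathcal N(0,\Gamma)$.

*Step 2: Localization.* Put

$$
d_u=D_u\,\mathbb 1\Big\{\sum_{v<u}|D_v|^2\le(1+\operatorname{tr}\Gamma)s_T^2\Big\},
$$

and let $\mathbf d$ be the matrix with rows $d_u^\top$. The $d_u$ are martingale differences. By Assumption 3, $\mathbf d=\mathbf D$ with probability approaching one. Also $\sum_u|d_u|^2\le(1+\operatorname{tr}\Gamma)s_T^2+CB^2$, so

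$$
\mathbb E\sum_u|d_u|^2\le Cs_T^2. \tag{A.6}
$$

Since $|(Q\mathbf 1)_u|\le Ck\le Cr_T$, orthogonality gives

$$
\|\mathbf d^\top Q\mathbf 1\|_2\le Cr_Ts_T. \tag{A.7}
$$

*Step 3: The cross term.* We show that

$$
\mathbb E\,|\mathbf d^\top Q\mathbf X-\mathbf d^\top\mathbf D|\le Cr_Ts_T. \tag{A.8}
$$

The matrix inside the norm equals $\sum_l\sum_jA_{jl}$, where

$$
A_{jl}=\sum_{u\in I_j}\sum_{t\in I_{j+l}}Q_{ut}\,d_u(X_t-\Delta_uX_t)^\top .
$$

For every $u$ and $t$ we have $\mathbb E_u[X_t-\Delta_uX_t]=\mathbb E_{u-1}X_t$. Each summand therefore has mean zero given $\mathcal F_{u-1}$, and $\mathbb E_{(j-1)k}A_{jl}=0$. Moreover, $A_{jl}$ is $\mathcal F_{(j+|l|)k}$-measurable.

For fixed $l$, the $A_{jl}$ thus form martingale differences along each residue class of $j$ modulo $1+|l|$. Apply (F1) with $r=1$ within each class, and Cauchy–Schwarz across classes, to obtain

$$
\mathbb E\Big|\sum_jA_{jl}\Big|\le C\sqrt{1+|l|}\;\mathbb E\Big(\sum_j|A_{jl}|^2\Big)^{1/2}. \tag{A.9}
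$$

To bound $A_{jl}$, apply Cauchy–Schwarz over $t$ to the part containing $X_t$. Apply Cauchy–Schwarz over $u$, together with (A.4), to the other part. This gives $|A_{jl}|\le B\eta_{jl}$, where

$$
\eta_{jl}=\Big(\frac1k\sum_{t\in I_{j+l}}\Big|\sum_{u\in I_j}Q_{ut}d_u\Big|^2\Big)^{1/2}
+a_l\Big(\sum_{u\in I_j}|d_u|^2\Big)^{1/2}.
$$

By orthogonality, $\mathbb E\eta_{jl}^2\le4a_l^2\sum_{u\in I_j}\mathbb E|d_u|^2$. Using (A.6), the last expectation in (A.9) is at most

$$
\|B\|_2\Big(\sum_j\mathbb E\eta_{jl}^2\Big)^{1/2}\le Ca_lr_Ts_T .
$$

Summing over $l$ and using (A.3) proves (A.8).

*Step 4: The quadratic term.* We show that

$$
\mathbb E\,|\mathbf d^\top Q\mathbf d-\mathbf d^\top\mathbf d|\le Cr_Ts_T. \tag{A.10}
$$

The difference is $\sum_td_tN_t^\top$ plus its transpose, where $N_t=\sum_{u<t}Q_{ut}d_u$ is $\mathcal F_{t-1}$-measurable. Let

$$
B'=\max_j\max_{v\in I_j}\Big|\sum_{u\in I_j,\,u\le v}d_u\Big| .
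$$

By (F1) and (A.5), the inner maximum has $L^q$ norm at most $Ck$. Hence $\|B'\|_q\le Cr_T$. Summation by parts within each block gives

$$
|N_t|\le B'\Big(\sum_la_l+\sum_{u<t}|w_{tu}|\Big)\le CB' .
$$

By (F1) with $r=1$, $\mathbb E|\sum_td_tN_t^\top|\le C\,\mathbb E[B'(\sum_t|d_t|^2)^{1/2}]$. Cauchy–Schwarz and (A.6) now prove (A.10).

*Step 5: Conclusion.* Assumption 2 gives $\bar X=O_{\mathbb P}(1)$. Since $\mathbf d=\mathbf D$ with probability approaching one, (A.7), (A.8) and (A.10) imply

$$
\mathbf D^\top Q\mathbf D=\mathbf D^\top\mathbf D+O_{\mathbb P}(r_Ts_T),
\qquad\mathbf D^\top Q\mathbf R=O_{\mathbb P}(r_Ts_T).
$$

Expanding $T^2\widehat\Sigma_Q=(\mathbf D+\mathbf R)^\top Q(\mathbf D+\mathbf R)$ proves (4.2). When $p=1$, it follows that $T^2\widehat\Sigma_Q/s_T^2\ge\Gamma-o_{\mathbb P}(1)$. Together with Step 1, this gives the coverage statement. ∎

## A.4 Proof of Theorem 4.2

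For $u\le T-k+1$, $D_u$ coincides with the stationary ergodic sequence $\sum_{h=0}^{k-1}(1-h/k)\Delta_uX_{u+h}$. Let $\Gamma$ be its variance. The remaining $k-1$ terms are bounded in $L^2$.

The ergodic theorem gives $T^{-1}\sum_uD_u^2\to\Gamma$ in probability, and uniform integrability gives $T^{-1}\mathbb E\max_uD_u^2\to0$. By (F2), $S_T/\sqrt T\rightsquigarrow\mathcal N(0,\Gamma)$. The ergodic theorem also gives

$$
T\widehat\Sigma_Q\to\Omega:=k^{-1}\operatorname{Var}(X_1+\dots+X_k).
$$

Apply Theorem 3.1(i) with $c=\mathbb EX_1$, divide by $T$, and let $T\to\infty$. This shows that $\Gamma\le\Omega$, which proves the result when $\Omega>0$.

If $\Omega=0$, every sum of $k$ consecutive observations equals the same constant, so $X_{t+k}=X_t$. Every $X_t$ is then $\mathcal F_0$-measurable, and $\bar\mu_Q=\bar X\in\mathcal I_Q$. ∎

## A.5 Proof of Theorem 4.3

Suppose $\mathbf X$ is centered Gaussian with a covariance matrix $\Lambda$ of bounded operator norm. By (A.1),

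$$
\operatorname{Var}(|\mathbf X|_Q^2)=2\operatorname{tr}[(Q\Lambda)^2]\le CkT,
\qquad|\bar X\mathbf 1|_Q=O_{\mathbb P}(\sqrt k).
$$

Since $\operatorname{tr}(Q\Lambda)\le CT$ and $k/T\to0$,

$$
T\widehat\Sigma_Q=\operatorname{tr}(Q\Lambda)/T+o_{\mathbb P}(1). \tag{A.11}
$$

*Part (i).* Choose $x_1\in(0,1]$ such that $K\ge1/2$ on $[0,x_1]$. Put

$$
\ell=\lceil x_1k\rceil,\qquad y=(T/k)^{1/q},\qquad\eta=(\sqrt T/r_T)^{1/2}.
$$

Then $yk=r_T$, and the hypothesis implies $\eta\to0$. Let $\xi_t$ be standard normal and let $J_t$ be Bernoulli with mean $\eta/T$. Take all of them independent, and let them generate the filtration. Define

$$
X_t=\xi_t+y\sum_{h=0}^{\ell-1}J_{t-h}.
$$

A binomial variable with mean at most one has $q$th moment at most a constant times its mean. The second term therefore has $q$th moment at most $Cy^q\ell\eta/T\le C\eta$, and Assumption 2 holds. Moreover,

$$
D_u=\xi_u+y(J_u-\eta/T)L_u,\qquad L_u=\sum_{h=0}^{\min(\ell-1,T-u)}K(h/k).
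$$

Here $0\le L_u\le k$, and $L_u\ge\ell/2$ when $u\le T-\ell$.

With probability at least $1-2\eta$, we have $J_u=0$ for all $-\ell<u\le T$. On that event $X_t=\xi_t$ throughout the sample, and $\max_u|D_u-\xi_u|\le\eta r_T/T\le\eta$. Hence Assumption 3 holds with $\Gamma=1$, and $T\widehat\Sigma_Q\to1$ in probability by (A.11). On the same event, for large $T$,

$$
\frac{S_T}{\sqrt T}\le\frac1{\sqrt T}\sum_u\xi_u-\frac{x_1\eta r_T}{4\sqrt T}
=O_{\mathbb P}(1)-\frac{x_1}{4\eta}.
$$

The coverage probability therefore tends to zero.

*Part (ii).* Pass to a subsequence along which $\tilde K_h\to a$ and $K(h/k)\to a'\ne a$. Choose a small $\epsilon$, of the appropriate sign, such that

$$
(1+\epsilon a)^2>1+2\epsilon a'+\epsilon^2>0 .
$$

By (2.2),

$$
T(\bar X-\bar\mu_{\tilde Q})=\sum_{u=1}^T\big(1+\epsilon\tilde K_h\mathbb 1\{u+h\le T\}\big)\xi_u .
$$

Hence $\sqrt T(\bar X-\bar\mu_{\tilde Q})\rightsquigarrow\mathcal N(0,(1+\epsilon a)^2)$. By (A.11), $T\widehat\Sigma_Q\to1+2\epsilon a'+\epsilon^2$ in probability. The limiting coverage along the subsequence is below $1-\alpha$. ∎

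## A.6 Proof of Theorem 4.4

Write

$$
W=T^2\widehat\Sigma_Q,\qquad m=\lfloor(T+1)/k\rfloor-1,\qquad
\Psi_h=\sum_{i=0}^h\psi_i,\qquad\sigma^2=\sum_{h=0}^{k-1}|\Psi_h|^2 .
$$

We must bound the probability that $|S_T|>c\sqrt W$.

*Step 1: The numerator.* Assumption 4 gives $\Delta_uX_{u+h}=\psi_h^\top\xi_u$ for $0\le h<k$. Thus $S_T=\sum_ug_u^\top\xi_u$, where

$$
g_u=\sum_{h=0}^{\min(k-1,T-u)}\Big(1-\frac hk\Big)\psi_h=\frac1k\sum_{l=0}^{k-1}\Psi_{\min(l,T-u)} .
$$

In particular $|g_u|\le\sigma$, and $g_u$ equals a common vector $\bar g$ for all $u\le T-k+1$. A given $h$ equals $\min(l,T-u)$ for at most $T+k-1$ pairs $(l,u)$. By Jensen's inequality,

$$
V:=\mathbb ES_T^2=\sum_u|g_u|^2\le\frac{T+k-1}{k}\,\sigma^2. \tag{A.12}
$$

If $V=0$, the event of interest has probability zero. We therefore assume $V>0$, so that $\sigma>0$.

*Step 2: The denominator.* For $j=0,\dots,k-1$ and $i=1,\dots,m$, let $Z_{ji}$ be the sum of $X_t$ over the block $(i-1)k+j<t\le ik+j$. These blocks lie in the sample because $(m+1)k-1\le T$. Let $\bar Z_{ji}$ be the average of $Z_{j1},\dots,Z_{ji}$.

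Apply (A.2) to the demeaned series and retain only these blocks. A sum of squared deviations is smallest about the mean, so

$$
W\ge\frac1k\sum_{j=0}^{k-1}W_j,\qquad
W_j=\sum_{i=1}^m(Z_{ji}-\bar Z_{jm})^2=\sum_{i=2}^m\frac{i-1}{i}(Z_{ji}-\bar Z_{j,i-1})^2. \tag{A.13}
$$

The last equality is the usual updating formula for a sum of squares. By Assumption 4, $Z_{ji}-\bar Z_{j,i-1}$ is the sum of an $\mathcal F_{(i-1)k+j}$-measurable variable and

$$
U_{ji}=\sum_{h=0}^{k-1}\Psi_h^\top\xi_{ik+j-h}.
$$

The variable $U_{ji}$ is independent of $\mathcal F_{(i-1)k+j}$, with mean zero and variance $\sigma^2$.

*Step 3: Decoupling in the Gaussian case.* Condition on $\mathcal F_0$. Stack the shocks in a vector $\xi$ and the $g_u$ in a vector $g$. Then $W=|a+A\xi|^2$ for a nonrandom vector $a$ and matrix $A$.

The vector $\xi^\circ=\xi-gS_T/V$ is centered Gaussian and independent of $S_T$. Put $W^\circ=|A\xi^\circ|^2$. Conditioning on $S_T$ and applying (F3) gives

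$$
\mathbb P(|S_T|>c\sqrt W)\le\mathbb P(|S_T|>c\sqrt{W^\circ}), \tag{A.14}
$$

where $W^\circ$ is independent of $S_T$.

The variable $W^\circ$ is the statistic $W$ computed from a modified series, obtained by deleting the $\mathcal F_0$-measurable terms and replacing $\xi$ by $\xi^\circ$. Hence (A.13) holds for this series, whose quantities we mark with a circle. With $\tau=(i-1)k+j$, the difference $Z^\circ_{ji}-\bar Z^\circ_{j,i-1}$ equals $U^\circ_{ji}$ plus a function of $\xi_1^\circ,\dots,\xi_\tau^\circ$.

*Step 4: A bound on the Laplace transform.* The variables $(\xi^\circ_1,\dots,\xi^\circ_\tau,S_T)$ generate the same sigma-field as $(\xi_1,\dots,\xi_\tau,S_T)$. Also, $U_{ji}-U_{ji}^\circ$ is a multiple of $S_T$, which is independent of $\xi^\circ$. Consequently, given $\xi_1^\circ,\dots,\xi_\tau^\circ$, the variable $U^\circ_{ji}$ is Gaussian with variance

$$
\operatorname{Var}(U_{ji}\mid\xi_1,\dots,\xi_\tau,S_T)
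=\sigma^2-\frac{\operatorname{Cov}(U_{ji},S_T)^2}{\sum_{u>\tau}|g_u|^2}.
$$

The fraction is read as zero when its numerator is zero.

Let $i\le m-1$. Blocks $i,\dots,m-1$ end no later than date $mk-1\le T-k$, so $g_u=\bar g$ on all of them. The denominator is therefore at least $(m-i)k|\bar g|^2$. By Cauchy–Schwarz, the numerator is at most $\sigma^2k|\bar g|^2$. The conditional variance is thus at least $\sigma^2(m-i-1)/(m-i)$.

If $Y$ is Gaussian with any mean and with variance at least $v$, then $\mathbb Ee^{-\lambda Y^2}\le(1+2\lambda v)^{-1/2}$ for $\lambda\ge0$. Drop the terms $i=m-1,m$ from the last sum in (A.13) and condition successively. This gives

$$
\mathbb Ee^{-\lambda W_j^\circ}\le\prod_{i=2}^{m-2}(1+2\lambda\sigma^2\pi_i)^{-1/2},
\qquad\pi_i=\frac{i-1}{i}\cdot\frac{m-i-1}{m-i}.
$$

There are $m-3=\nu$ factors. The product of the $\pi_i$ telescopes to $(\nu+1)^{-2}$, so their geometric mean is $\bar\pi=(\nu+1)^{-2/\nu}$. Since $x\mapsto\log(1+e^x)$ is convex, the displayed bound is at most $(1+2\lambda\sigma^2\bar\pi)^{-\nu/2}$. By (A.13) and convexity of the exponential,

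$$
\mathbb Ee^{-\lambda W^\circ}\le\frac1k\sum_j\mathbb Ee^{-\lambda W_j^\circ}
\le\mathbb Ee^{-\lambda\sigma^2\bar\pi\chi^2_\nu}\qquad\text{for all }\lambda\ge0. \tag{A.15}
$$

*Step 5: Proof of (i).* Apply (F4) conditionally on $W^\circ$, then (A.15), and then (F4) again:

$$
\mathbb P(|S_T|>c\sqrt{W^\circ})
=\frac2\pi\int_0^{\pi/2}\mathbb E\exp\Big\{-\frac{c^2W^\circ}{2V\sin^2\theta}\Big\}\,d\theta
\le\mathbb P\Big(\sqrt V\,|\mathsf Z|>c\sigma\sqrt{\bar\pi\chi_\nu^2}\Big).
$$

By (A.12), $V/(\sigma^2\bar\pi\nu)\le\kappa^2$. Together with (A.14), this proves (4.3).

*Step 6: Proof of (ii).* Consider an arbitrary sequence of models satisfying the conditions. Then $m\to\infty$. By (F1) and Minkowski's inequality, $\mathbb E|U_{ji}/\sigma|^3\le C$. The characteristic function $\phi$ of $U_{ji}/\sigma$ therefore satisfies

$$
|\phi(x)|\le1-x^2/2+C|x|^3\qquad\text{for all real }x.
$$

For $|x|\le1$ this follows from Taylor's theorem. For $|x|>1$ it holds once $C\ge1/2$.

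Since $e^{-\lambda y^2}=\mathbb E\exp(\mathrm i\sqrt{2\lambda}\,\mathsf Zy)$, we obtain for every real $a$

$$
\mathbb Ee^{-\lambda(U_{ji}/\sigma+a)^2}\le\mathbb E|\phi(\sqrt{2\lambda}\,\mathsf Z)|
\le\exp(-\lambda+C\lambda^{3/2}).
$$

Condition successively in (A.13), and use $\sum_{i=2}^m(i-1)/i\ge m-1-\log m$. This gives

$$
\mathbb Ee^{-\lambda W/\sigma^2}\le\exp\{-\lambda(m-1-\log m)+Cm\lambda^{3/2}\}.
$$

Fix $\epsilon\in(0,1)$, and then fix $\lambda>0$ with $C\sqrt\lambda\le\epsilon/2$. Markov's inequality gives $\mathbb P(W\le(1-\epsilon)m\sigma^2)\to0$.

The variable $S_T/(\sigma\sqrt m)$ is a sum of independent centered terms. By (A.12), its variance is at most $1+3/m$. Since $|g_u|\le\sigma$, the third absolute moments of the terms sum to $O(m^{-1/2})$. Every subsequence therefore has a further subsequence along which this variable converges to $\mathcal N(0,v)$ for some $v\le1$. Hence

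$$
\limsup_T\mathbb P(|S_T|>z\sqrt W)\le\mathbb P(|\mathsf Z|>z\sqrt{1-\epsilon}).
$$

Let $\epsilon\to0$. The conclusion is uniform because the sequence of models was arbitrary. ∎

## A.7 Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, put $\Gamma_b=\dot b(x_0)\Gamma\dot b(x_0)^\top$. Theorem 4.1 gives $\bar\mu_Q\to x_0$ in probability. By the mean value theorem, $\sqrt T\{b(\bar X)-b(\bar\mu_Q)\}\rightsquigarrow\mathcal N(0,\Gamma_b)$.

By (4.2), $T\dot b(\bar X)\widehat\Sigma_Q\dot b(\bar X)^\top$ equals $\Gamma_b+o_{\mathbb P}(1)$ plus a positive semidefinite matrix. Inversion reverses the order of positive definite matrices. With probability approaching one, the Wald statistic is therefore bounded above by a variable that converges to $\chi^2_d$. ∎

For Corollary 5.2, note that $\mathbb E[M_t(\beta)\mid\mathcal G_u]=\mathbb E[\mu_t(\beta)\mid\mathcal G_u]$ for $u<t$. The stated target is thus $\bar\mu_Q$.

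By (5.1), replacing $M_t(\beta)$ by $\widehat M_t(\beta)$ changes $\sqrt T\bar X$ by $o_{\mathbb P}(1)$. By the triangle inequality for $|\cdot|_Q$ and (A.1), it changes $(T\widehat\Sigma_Q)^{1/2}$ by at most $(CkT^{-1}\sum_te_t^2)^{1/2}=o_{\mathbb P}(1)$. Since $\Gamma>0$, the conclusion follows from Theorem 4.1. ∎

## A.8 Proof of Theorem 6.1

*Step 1: Autocovariances.* Let $a_t=(a_{ts})_{s\in\mathbb Z}$ be the factor, demeaned over the window $t-H,\dots,t-1$, scaled to unit length, and set to zero outside the window. Then

$$
\zeta_t=\sum_sa_{ts}(R_s-\mu)
$$

is a positive multiple of $\widehat\beta_t$, so $X_t=\omega(\zeta_t)^\top R_t$. Given the factor path, $\zeta_t\sim\mathcal N(0,\Sigma_R)$. Since $\omega$ is odd almost everywhere, $\mathbb EX_t=\mathbb E\varphi(\zeta_t)=0$. The series $X_t$ is stationary and $H$-dependent, with bounded fourth moments.

For $h\ge1$, the vector $(\zeta_0,\zeta_h,R_0)$ is Gaussian given the factor path, with

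$$
\operatorname{Cov}(\zeta_0,\zeta_h)=\langle a_0,a_h\rangle\Sigma_R,\qquad
\operatorname{Cov}(\zeta_h,R_0)=a_{h0}\Sigma_R,\qquad
\operatorname{Cov}(\zeta_0,R_0)=0 .
$$

If $h/H\to x\in[0,1)$, the law of large numbers gives $\langle a_0,a_h\rangle\to1-x$ and $a_{h0}\to0$ in probability. The map $\omega$ is bounded and continuous almost everywhere. Weak convergence and uniform integrability therefore give, for $x\in(0,1)$,

$$
\gamma_h:=\mathbb E[X_0X_h]=\mathbb E[\omega(\zeta_0)^\top R_0\,\varphi(\zeta_h)]\to G(x).
$$

The $\gamma_h$ are bounded and vanish for $h>H$. By dominated convergence,

$$
\frac{\operatorname{Var}(\sum_tX_t)}{TH}\to v(\infty),
\qquad\frac{\mathbb E|\mathbf X|_Q^2}{TH}\to v(c). \tag{A.16}
$$

Every ranking of the assets has positive probability, and $\varphi>0$ on a ranking that agrees with that of $\mu$. Thus $\varphi$ is centered and nonzero. Its Hermite expansion gives $G(x)=\sum_{i\ge1}c_i(1-x)^i$, with $c_i\ge0$ not all zero. Hence $G>0$ on $(0,1)$, and $v(c)<v(\infty)$ for every finite $c$.

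*Step 2: The rejection probability.* Sum $X_t$ over consecutive blocks of $H$ dates and divide by $H$. The resulting variables are 1-dependent with bounded fourth moments. By (F5) and (A.16),

$$
(TH)^{-1/2}\sum_tX_t\rightsquigarrow\mathcal N(0,v(\infty)).
$$

Next consider a window sum in (A.2). Split it by residues modulo $H+1$ into at most $\min(k,H+1)$ sums, each of at most $\lceil k/(H+1)\rceil$ independent centered terms. By (F1), its $L^4$ norm is at most $C\sqrt{kH}$. The window sums are $(k+H)$-dependent, so

$$
\operatorname{Var}(|\mathbf X|_Q^2)\le CT(k+H)H^2=o(T^2H^2).
$$

Finally, (A.1) gives $|\bar X\mathbf 1|_Q=O_{\mathbb P}(\sqrt{kH})=o_{\mathbb P}(\sqrt{TH})$. Hence $T\widehat\Sigma_Q/H\to v(c)$ in probability. This proves the stated limit.

*Step 3: Coverage for fixed $k$.* We have

$$
D_u=\omega(\zeta_u)^\top(R_u-\mu)+\sum_{h=1}^{\min(k-1,T-u)}\Big(1-\frac hk\Big)\Delta_u\varphi(\zeta_{u+h}).
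$$

Since $\zeta_u$ is $\mathcal F_{u-1}$-measurable,

$$
\|\Delta_u\varphi(\zeta_{u+h})\|_2\le\|\varphi(\zeta_{u+h})-\varphi(\zeta_u)\|_2\to0 .
$$

The convergence holds because $\langle a_u,a_{u+h}\rangle\to1$ in probability for fixed $h$, and it is uniform in $u$ by stationarity.

The leading terms of $D_u$ are $H$-dependent with bounded fourth moments, and $H/T\to0$. Therefore, with $\zeta\sim\mathcal N(0,\Sigma_R)$,

$$
\frac1T\sum_uD_u^2\to\mathbb E[\omega(\zeta)^\top\Sigma_R\,\omega(\zeta)]>0
$$

in probability. Theorem 4.1 applies with $q=4$ and $s_T=\sqrt T$. ∎
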